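# Exact worst-case errors of kernel methods of bounded complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization of the Tikhonov-regularized empirical error over linear combinations of $n$ kernel functions is compared with minimization over the whole reproducing kernel Hilbert space. Kůrková and Sanguineti bounded the difference between the two minima by a multiple of $1/\sqrt n$, and later work gives bounds of order $1/n$. Here its worst-case value over bounded kernels is determined exactly, for every $n$, every regularization parameter and every bound on the sample size, and extremal kernels are exhibited. The worst-case relative error is also determined, and it is shown to be the same for the class of smooth convex losses. The Gaussian kernel with free centers is shown to be asymptotically extremal in high dimension.

**Keywords:** supervised learning, model complexity, kernel methods, regularized empirical error, volume sampling, exact rates of approximate optimization

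## 1 Introduction

Given a sample of $m$ input/output pairs $(x_i,y_i)$, a kernel $K$ and a parameter $\gamma>0$, regularized least squares minimizes
$$\mathcal E_{\gamma,K}(f)=\frac1m\sum_{i=1}^m (f(x_i)-y_i)^2+\gamma\|f\|_K^2 .$$
The minimizer $g^o$ is a linear combination of $m$ kernel functions. For large samples one prefers models with $n\ll m$ kernel functions, whose centers and coefficients are both adjustable. We write $\Delta_n$ for the amount by which this restriction raises the infimum of $\mathcal E_{\gamma,K}$. Let $K(x,x)\le s^2$ and $Y^2=\|y\|_2^2/m$.

The main theorem of Kůrková and Sanguineti [14, Theorem 5.1] states that
$$\Delta_n\le \frac un+\frac v{\sqrt n},\tag{1.1}$$
where $u$ and $v$ depend on two norms of $g^o$. They extended it to expected errors in [15]. The rate $1/n$ is known from the analysis of sparse and greedy algorithms; see Zhang [20] and Shalev-Shwartz, Srebro and Zhang [17]. Such arguments give $\Delta_n=O\big((s^2+\gamma)s^2Y^2/(\gamma^2n)\big)$.

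The strongest earlier estimates known to us come from the Nyström method, whose excess regularized error is studied in [19]. If $n$ columns approximate the Gram matrix within $\delta m$ in spectral norm, then $\Delta_n\le(\delta/\gamma)\,\mathcal E_{\gamma,K}(g^o)$. Leverage-score sampling [1] gives $\delta=O(s^2/n)$ up to a logarithm, and deterministic selection [5] removes the logarithm. Finer spectral-norm estimates are given in [4]. Thus the order $s^2/(\gamma n)$ follows from known results, and we do not claim it as new. However, no estimate of $\delta$ can bring the factor $\delta/\gamma$ below $s^2/(\gamma(n+1))$ in general, as the Gram matrix $s^2\mathcal I$ of size $n+1$ shows.

In this paper we determine the worst case exactly. We give an explicit function $\Phi_{n,m}$ such that
$$\Delta_n\le\frac1m\,y^T\,\Phi_{n,m}(\mathcal K[x]/m)\,y,$$
where $\mathcal K[x]$ is the Gram matrix, and we show that $\Phi_{n,m}$ cannot be lowered at any point. This gives the suprema of $\Delta_n/Y^2$ and of $\Delta_n/\mathcal E_{\gamma,K}(g^o)$ for all values of the parameters. For example, if $(n-1)\gamma\ge s^2$, then over all kernels and samples
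$$\sup\frac{\Delta_n}{\mathcal E_{\gamma,K}(g^o)}=\frac{s^2}{\gamma(n+1)+2\sqrt{n\gamma(s^2+\gamma)}}.$$
For every $n$ and $\gamma$, the supremum lies strictly below the above limit of the spectral-norm approach. For large $n$ and small $\gamma n/s^2$, it is about four times smaller. We also replace (1.1) by a bound of optimal order in the same two norms of $g^o$, and we prove a lower bound for Gaussian networks with free centers.

Our upper bounds use volume sampling, introduced by Deshpande, Rademacher, Vempala and Wang [10] and applied to Nyström regression in [16]. They rest on a formula of Belhadji, Bardenet and Chainais [2] for its expected error. We apply that formula in the inner product defined by the functional $\mathcal E_{\gamma,K}$. The main new step is to solve the resulting nonconvex extremal problem over all spectra (Proposition 4.1 (ii)). The extremal Gram matrices have constant off-diagonal entries, a type familiar from lower bounds for column selection [3, 10].

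Section 2 fixes notation, and Section 3 expresses $\Delta_n$ as a squared distance. Section 4 contains the tools for $n$-term approximation. The main results are in Section 5, and Section 6 discusses them. The lower bound for the Gaussian kernel is proved in the Appendix.

## 2 Regularization with kernel stabilizers

A *kernel* on a nonempty set $\Omega$ is a symmetric positive semidefinite function $K:\Omega\times\Omega\to\mathbb R$. We denote its reproducing kernel Hilbert space by $(\mathcal H_K(\Omega),\|\cdot\|_K)$ and put
$$K_x=K(x,\cdot),\qquad G_K=\{K_x:x\in\Omega\},\qquad s_K=\sup_{x\in\Omega}\sqrt{K(x,x)}.$$
All kernels below have $s_K<\infty$. Since $f(x)=\langle f,K_x\rangle_K$,
$$\sup_{x\in\Omega}|f(x)|\le s_K\|f\|_K.\tag{2.1}$$

For a subset $G$ of a normed space, $\operatorname{span}_nG$ consists of the linear combinations of at most $n$ elements of $G$. The *$G$-variation* $\|f\|_G$ is the infimum of those $c>0$ for which $f/c$ lies in the closed convex hull of $G\cup-G$. The distance from $f$ to a set $M$ is written $\|f-M\|$.

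For a sample $x\in\Omega^m$, $y\in\mathbb R^m$, let $\mathcal K[x]=(K(x_i,x_j))_{i,j}$ and $T=\mathcal K[x]/m$. The eigenvalues $\mu_1\ge\dots\ge\mu_m\ge0$ of $T$ satisfy
$$\mu_1+\dots+\mu_m\le s_K^2.\tag{2.2}$$
The quantity to be estimated is
$$\Delta_n=\inf_{g\in\operatorname{span}_nG_K}\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^o).$$
An element of $\operatorname{span}_nG_K$ at which $\mathcal E_{\gamma,K}$ is within $\varepsilon$ of this infimum is called an *$\varepsilon$-near minimizer*.

## 3 The optimal solution and the excess error

We use the following classical result; see, e.g., [7, p. 42].

**Theorem 3.1 (Representer Theorem).** *The functional $\mathcal E_{\gamma,K}$ has exactly one minimizer in $\mathcal H_K(\Omega)$, namely $g^o=\sum_{i=1}^mc_iK_{x_i}$ with $c=\frac1m(T+\gamma\mathcal I)^{-1}y$.*

In particular, $\Delta_n=0$ for $n\ge m$. The residual vector is $y-\mathcal K[x]c=\gamma mc$, so
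$$\mathcal E_{\gamma,K}(g^o)=\gamma^2m\,c^Tc+\gamma m\,c^TTc=\frac\gamma m\,y^T(T+\gamma\mathcal I)^{-1}y.\tag{3.1}$$

The quadratic part of $\mathcal E_{\gamma,K}$ is the square of the norm given by
$$\langle f,g\rangle_*=\frac1m\sum_{i=1}^mf(x_i)g(x_i)+\gamma\langle f,g\rangle_K .$$
Expanding the functional about its minimizer gives
$$\mathcal E_{\gamma,K}(f)-\mathcal E_{\gamma,K}(g^o)=\|f-g^o\|_*^2\ge\gamma\|f-g^o\|_K^2.\tag{3.2}$$
Hence $\Delta_n=\|g^o-\operatorname{span}_nG_K\|_*^2$. With respect to $\langle\cdot,\cdot\rangle_*$, the vectors $K_{x_i}/\sqrt m$ have the Gram matrix $T(T+\gamma\mathcal I)$.

## 4 Approximation by sets of bounded model complexity

Let $e_l$ be the $l$-th elementary symmetric polynomial, with $e_0=1$ and $e_{-1}=0$. For a nonnegative vector $\sigma$ with at least $n$ positive entries, put
$$\rho_n(\sigma)=\frac{e_n(\sigma)}{e_{n-1}(\sigma)}.$$
For other nonnegative vectors put $\rho_n(\sigma)=0$. For integers $k\ge n\ge1$ and $\tau\ge0$, let
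$$r_{n,k}(\tau)=\frac{k-n+1}{n}\cdot\frac\tau k\Big(\frac\tau k+\gamma\Big).\tag{4.1}$$
This is the value of $\rho_n$ at the vector with $k$ entries equal to $\frac\tau k(\frac\tau k+\gamma)$.

Part (i) of the next proposition is due to Guruswami and Sinop [11].

**Proposition 4.1.** *Let $N\ge n\ge1$ be integers and $\gamma>0$.*

*(i) If $\sigma_1\ge\dots\ge\sigma_N\ge0$ and $0\le k<n$, then $\rho_n(\sigma)\le\frac1{n-k}\sum_{j>k}\sigma_j$.*

*(ii) If $t_1,\dots,t_N\ge0$ have sum $\tau$ and $\sigma_j=t_j(t_j+\gamma)$, then $\rho_n(\sigma)\le\max_{n\le k\le N}r_{n,k}(\tau)$.*

**Proof.** (i) Each monomial of $e_n$ has at least $n-k$ indices greater than $k$. So it occurs at least $n-k$ times in the expansion of $e_{n-1}(\sigma)\sum_{j>k}\sigma_j$.

(ii) For $n=1$ we have $\sum_j\sigma_j\le\tau(\tau+\gamma)=r_{1,1}(\tau)$. So let $n\ge2$ and $\tau>0$. By (i) with $k=n-1$, the function $\rho_n$ is continuous also at vectors with fewer than $n$ positive entries. Hence $\rho_n(\sigma)$ attains a maximum $\rho>0$ on the simplex $\{t\ge0:\sum_jt_j=\tau\}$. Fix a maximizer $t$, which has at least $n$ positive entries. The polynomial
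$$F=e_n(\sigma)-\rho\,e_{n-1}(\sigma)$$
is nonpositive on the simplex and vanishes at $t$.

Suppose that two positive entries of $t$, say $t_1$ and $t_2$, are different. Vary them while keeping $w=t_1+t_2$ and the other entries fixed. Their product $p$ ranges over $[0,w^2/4]$, and the maximizer corresponds to an interior point of this interval. With $E_l=e_l(\sigma_3,\dots,\sigma_N)$, we have
$$e_l(\sigma)=E_l+(\sigma_1+\sigma_2)E_{l-1}+\sigma_1\sigma_2E_{l-2},$$
$$\sigma_1+\sigma_2=w^2+\gamma w-2p,\qquad \sigma_1\sigma_2=p^2+(\gamma w+\gamma^2)p.$$
Thus $F$ is a polynomial of degree at most two in $p$, and the coefficient of $p^2$ is $C=E_{n-2}-\rho E_{n-3}$. At the maximizer $\rho\,e_{n-1}(\sigma)=e_n(\sigma)$, so there
$$C\,e_{n-1}(\sigma)=\big(E_{n-2}E_{n-1}-E_{n-3}E_n\big)+(\sigma_1+\sigma_2)\big(E_{n-2}^2-E_{n-3}E_{n-1}\big).\tag{4.2}$$

Newton's inequalities [12, Section 2.22] imply that $E_l^2>E_{l-1}E_{l+1}$ whenever $E_l>0$. At least $n-2$ of $\sigma_3,\dots,\sigma_N$ are positive, so $E_{n-2}>0$ and the second summand in (4.2) is positive. The first summand is nonnegative. This is clear if $E_n=0$, and otherwise it follows by multiplying the inequalities for $l=n-2$ and $l=n-1$.

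Hence $C>0$, and $F$ is strictly convex in $p$. This contradicts its having an interior maximum. So all positive entries of $t$ are equal. If there are $k$ of them, then $n\le k\le N$ and $\rho=r_{n,k}(\tau)$. □

The next theorem follows from the finite case of the volume-sampling formula [2, Theorem 1]. We include a short proof. The vector $\sigma$ with its $j$-th entry deleted is denoted by $\sigma^{(j)}$.

**Theorem 4.2.** *Let $h_1,\dots,h_N$ be elements of a real Hilbert space. Let their Gram matrix $B$ have eigenvalues $\sigma_j$ and orthonormal eigenvectors $\xi_j$, and let $h=\sum_ib_ih_i$. Then for every $n\ge1$, with $0/0$ read as $0$,*
$$\|h-\operatorname{span}_n\{h_1,\dots,h_N\}\|^2\le\sum_{j=1}^N(\xi_j^Tb)^2\,\frac{\sigma_j\,\rho_n(\sigma^{(j)})}{\sigma_j+\rho_n(\sigma^{(j)})}.\tag{4.3}$$
*Equality holds if $\operatorname{rank}B>n$ and the distance $d_S=\|h-\operatorname{span}\{h_i:i\in S\}\|$ is the same for all $n$-element sets $S$.*

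**Proof.** If $\operatorname{rank}B\le n$, the left-hand side is zero. So let $\operatorname{rank}B>n$. Up to an isometry, the $h_i$ are the columns of the matrix $H$ with rows $\sqrt{\sigma_j}\,\xi_j^T$. Then $h=Hb$ has the coordinates $\sqrt{\sigma_j}\,\xi_j^Tb$.

Let $M=[H,h]$, and let $B_S$ denote the principal submatrix of $B$ indexed by $S$. The principal minors of order $n+1$ of $M^TM$ have the sum
$$e_{n+1}(\sigma)+\sum_{|S|=n}\det(B_S)\,d_S^2.$$
Those of $MM^T=\operatorname{diag}(\sigma)+hh^T$ have the sum
$$e_{n+1}(\sigma)+\sum_j\sigma_j(\xi_j^Tb)^2e_n(\sigma^{(j)}).$$
The two matrices have the same nonzero eigenvalues, so these sums agree. Therefore
$$\sum_{|S|=n}\frac{\det B_S}{e_n(\sigma)}\,d_S^2=\sum_j(\xi_j^Tb)^2\,\sigma_j\frac{e_n(\sigma^{(j)})}{e_n(\sigma)}.\tag{4.4}$$
The left-hand side is a weighted mean of the $d_S^2$, because $\sum_S\det B_S=e_n(\sigma)$. The right-hand side equals that of (4.3), because $e_n(\sigma)=e_n(\sigma^{(j)})+\sigma_je_{n-1}(\sigma^{(j)})$. Both assertions follow. □

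## 5 Exact estimates for suboptimal solutions

Fix $s>0$ and $\gamma>0$. For $1\le n<m\le\infty$, let
$$R_{n,m}(\tau)=\sup_{n\le k<m}r_{n,k}(\tau),$$
where $k$ runs over integers. Define $\Phi_{n,m}(0)=\Phi_{n,m}(s^2)=0$ and
$$\Phi_{n,m}(t)=\left(1+\frac\gamma t+\frac{(t+\gamma)^2}{R_{n,m}(s^2-t)}\right)^{-1},\qquad0<t<s^2.\tag{5.1}$$
The matrix $\Phi_{n,m}(T)$ is obtained by applying this function to the eigenvalues of $T$.

**Theorem 5.1.** *Let $1\le n<m$ be integers, $K$ a kernel on $\Omega$ with $s_K\le s$, $x\in\Omega^m$ and $y\in\mathbb R^m$. Let $g_n\in\operatorname{span}_nG_K$ be an $\varepsilon_n$-near minimizer, and put*
$$\beta_n=\frac1m\,y^T\Phi_{n,m}(T)\,y.$$
*Then:*

*(i) $\Delta_n\le\beta_n$;*

*(ii) $\mathcal E_{\gamma,K}(g_n)-\mathcal E_{\gamma,K}(g^o)\le\beta_n+\varepsilon_n$;*

*(iii) $\|g_n-g^o\|_K^2\le(\beta_n+\varepsilon_n)/\gamma$;*

*(iv) $\sup_{x\in\Omega}|g_n(x)-g^o(x)|^2\le s^2(\beta_n+\varepsilon_n)/\gamma$.*

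*Moreover, the function $\Phi_{n,m}$ is optimal at every point:*

*(v) for every $t\in(0,s^2)$ there are a kernel with $K(x,x)\equiv s^2$ and a sample of size at most $m$, with all outputs equal to $1$, such that $Ty=ty$ and $\Delta_n=\Phi_{n,m}(t)$.*

**Proof.** (i) Apply Theorem 4.2 in the inner product $\langle\cdot,\cdot\rangle_*$, with $h_i=K_{x_i}/\sqrt m$ and $b=\sqrt m\,c$. Then $h=g^o$ and $B=T(T+\gamma\mathcal I)$. Choose the $\xi_j$ to be eigenvectors of $T$, so that
$$\sigma_j=\mu_j(\mu_j+\gamma),\qquad(\xi_j^Tb)^2=\frac{(\xi_j^Ty)^2}{m(\mu_j+\gamma)^2}.$$
The $j$-th term of (4.3) vanishes if $\mu_j=0$ or $\rho_n(\sigma^{(j)})=0$. Otherwise $0<\mu_j<s^2$ by (2.2), and the term equals
$$\frac{(\xi_j^Ty)^2}{m}\left(1+\frac\gamma{\mu_j}+\frac{(\mu_j+\gamma)^2}{\rho_n(\sigma^{(j)})}\right)^{-1}.\tag{5.2}$$
The other $m-1$ eigenvalues of $T$ have sum at most $s^2-\mu_j$, and each $r_{n,k}$ is increasing. So Proposition 4.1 (ii) gives $\rho_n(\sigma^{(j)})\le R_{n,m}(s^2-\mu_j)$. Summing over $j$ proves (i).

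Item (ii) follows from (i). Items (iii) and (iv) then follow from (3.2) and (2.1).

(v) Choose $k$ with $n\le k<m$ and $r_{n,k}(s^2-t)=R_{n,m}(s^2-t)$. Put $\lambda=(s^2-t)/k$. On $\Omega=\{1,\dots,k+1\}$ define
$$K(i,j)=t-\lambda+(k+1)\lambda\,\delta_{ij},\qquad x_i=i,\qquad y_i=1.\tag{5.3}$$
The matrix $T$ has the eigenvalue $t$ on $y$ and the eigenvalue $\lambda$ on the orthogonal complement of $y$. So $K$ is a kernel of rank $k+1>n$, and $K(i,i)=t+k\lambda=s^2$.

Every element of $G_K$ is centered at a sample point. The kernel and the outputs are invariant under permutations of $\Omega$, so all $n$-element sets of centers give the same error. Hence equality holds in (4.3). Only the eigenvector proportional to $y$ contributes, and for it $\rho_n(\sigma^{(j)})=r_{n,k}(s^2-t)$. Formula (5.2), with sample size $k+1$, gives $\Delta_n=\Phi_{n,m}(t)$. □

Let $A_{n,m}$ and $B_{n,m}$ be the least constants such that
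$$\Delta_n\le A_{n,m}Y^2,\qquad\Delta_n\le B_{n,m}\,\mathcal E_{\gamma,K}(g^o)$$
for all kernels with $s_K\le s$ and all samples of size at most $m$. Here $Y^2$ is the mean of the squared outputs. Write $A_n$ and $B_n$ when $m=\infty$, that is, when the sample size is unrestricted. The next corollary determines these constants. Since the extremal outputs are all equal to $1$, replacing $Y$ by $\max_i|y_i|$ does not change $A_{n,m}$.

**Corollary 5.2.** *Let $s>0$, $\gamma>0$ and $1\le n<m\le\infty$. Then:*

*(i) $\displaystyle A_{n,m}=\sup_{0<t<s^2}\Phi_{n,m}(t)$ and $\displaystyle B_{n,m}=\sup_{0<t<s^2}\frac{t+\gamma}\gamma\,\Phi_{n,m}(t)$;*

*(ii) $\displaystyle A_n<\frac{s^2}{s^2+\gamma(n+1)}$ and $\displaystyle B_n<\frac{s^2}{\gamma(n+1)}$;*

*(iii) if $(n-1)\gamma\ge s^2$, then*
$$A_n=\max_{0<t<s^2}\left(1+\frac\gamma t+\frac{n(t+\gamma)^2}{\gamma(s^2-t)}\right)^{-1},\qquad B_n=\frac{s^2}{\gamma(n+1)+2\sqrt{n\gamma(s^2+\gamma)}};$$

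*(iv) for fixed $s$ and $\gamma$, $\lim_{n\to\infty}nA_n=\lim_{n\to\infty}nB_n=s^2/\gamma$;*

*(v) if $n\to\infty$ and $\gamma n/s^2\to\theta\in(0,\infty)$, then*
$$B_n\to\frac{(1+\theta)^2}{4\theta(1+2\theta)}\quad\text{for }\theta\le1,\qquad B_n\to\frac1{\theta+2\sqrt\theta}\quad\text{for }\theta\ge1.$$

**Proof.** (i) The functions $\Phi_{n,m}$ are nondecreasing in $m$ and converge pointwise to $\Phi_{n,\infty}$. So the upper bounds follow from Theorem 5.1 (i) and (3.1). The lower bounds follow from Theorem 5.1 (v), where $Y=1$ and $\mathcal E_{\gamma,K}(g^o)=\gamma/(t+\gamma)$.

(ii) Write $\tau=s^2-t$ and $R=R_{n,\infty}(\tau)$. By (i) and (5.1),
$$\frac1{B_n}=\gamma\inf_{0<t<s^2}\Big(\frac1t+\frac{t+\gamma}R\Big),\qquad\frac1{A_n}\ge1+\frac1{B_n}.\tag{5.4}$$
By (4.1), $R\le\bar R:=\frac\tau n(\frac\tau n+\gamma)$. We claim that
$$\frac1t+\frac{t+\gamma}{\bar R}>\frac{n+1}{s^2}.$$
This is clear for $t\le s^2/(n+1)$. For larger $t$ we have $\tau/n<s^2/(n+1)<t$, so the second summand alone exceeds $(n+1)/s^2$. The left-hand side is continuous in $t$ and tends to infinity at both ends of $(0,s^2)$. So its infimum also exceeds $(n+1)/s^2$, and (5.4) gives both bounds.

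(iii) We have
$$r_{n,k}(\tau)=\frac\tau n\Big(\gamma-\frac{(n-1)\gamma-\tau}{k}-\frac{(n-1)\tau}{k^2}\Big).\tag{5.5}$$
Under the assumption, this increases with $k$ to $R=\gamma\tau/n$, which gives the formula for $A_n$. By (5.4),
$$\frac1{B_n}=\inf_{0<t<s^2}\Big(\frac\gamma t+\frac{n(s^2+\gamma)}{s^2-t}\Big)-n=\frac{\big(\sqrt\gamma+\sqrt{n(s^2+\gamma)}\big)^2}{s^2}-n.$$
Expanding the square gives the formula for $B_n$.

(iv) Combine (ii) and (iii), taking $t=s^2/\sqrt n$ in the formula for $A_n$.

(v) The constants depend on $s$ and $\gamma$ only through $\gamma/s^2$, so let $s=1$. Substitute $t=\alpha/n$. Since $n^2r_{n,k}(\tau)=\tau(1-\frac{n-1}k)(\frac{n\tau}k+\gamma n)$, we have, uniformly for bounded $\alpha$,
$$n^2R\to Q:=\max_{0\le z\le1}(1-z)(z+\theta).$$
Here $Q=(1+\theta)^2/4$ for $\theta\le1$, and $Q=\theta$ for $\theta\ge1$. By (5.4),
$$\frac1{B_n}=\gamma n\inf_{0<\alpha<n}\Big(\frac1\alpha+\frac{\alpha+\gamma n}{n^2R}\Big).$$
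As $n^2R\le n^2\bar R\le1+\gamma n$, the infimum can be restricted to a fixed compact subset of $(0,\infty)$ for large $n$. Hence $1/B_n\to\theta\,(2/\sqrt Q+\theta/Q)$, which is the assertion. □

The square loss is the worst of all convex losses with the same smoothness. For a loss function $V$, let $\mathcal E_{V,\gamma,K}(f)=\frac1m\sum_iV(f(x_i),y_i)+\gamma\|f\|_K^2$. After rescaling, the next corollary covers the logistic, Huber and squared hinge losses.

**Corollary 5.3.** *Let $1\le n<m$ be integers and $s_K\le s$. Suppose that each $V(\cdot,y_i)$ is nonnegative, convex and differentiable with a $2$-Lipschitz derivative, and let $g^V$ minimize $\mathcal E_{V,\gamma,K}$ on $\mathcal H_K(\Omega)$. Then*
$$\inf_{g\in\operatorname{span}_nG_K}\mathcal E_{V,\gamma,K}(g)\le(1+B_{n,m})\,\mathcal E_{V,\gamma,K}(g^V).$$
*No smaller factor is valid for all such losses, kernels and samples of size at most $m$.*

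**Proof.** Let $V_i$ and $2d_i$ be the value and the derivative of $V(\cdot,y_i)$ at $g^V(x_i)$. Put $\tilde y_i=g^V(x_i)-d_i$. The Lipschitz condition gives, for all real $z$,
$$V(z,y_i)\le(z-\tilde y_i)^2+V_i-d_i^2,$$
with equality at $z=g^V(x_i)$. Taking $z=\tilde y_i$ shows that $V_i\ge d_i^2$.

Let $\tilde{\mathcal E}$ be the regularized square-loss functional with the outputs $\tilde y_i$. We have shown that $\mathcal E_{V,\gamma,K}\le\tilde{\mathcal E}+C$ for a constant $C\ge0$, with equality at $g^V$. So $g^V$ also minimizes $\tilde{\mathcal E}$. The infimum in the statement is therefore at most $(1+B_{n,m})\tilde{\mathcal E}(g^V)+C\le(1+B_{n,m})\,\mathcal E_{V,\gamma,K}(g^V)$. The square loss shows that the factor is optimal. □

We now return to the parameters of (1.1). In [14] they are $u=(s_K^2+\gamma)a$ and $v=2(s_K^2+\gamma)\|g^o\|_K\sqrt a$, where
$$a=(s_K\|g^o\|_{G_K})^2-\|g^o\|_K^2.$$
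The next theorem drops the term $v/\sqrt n$ and replaces the factor $s_K^2+\gamma$ in $u$ by one of the optimal order $\gamma+s_K^2/n$.

**Theorem 5.4.** *Let $n\ge1$, $s>0$ and $\gamma>0$.*

*(i) For every kernel and every sample of size $m>n$,*
$$\Delta_n\le a\min_{0\le k<n}\frac{\gamma+\mu_{k+1}}{n-k}\le\min\Big\{\frac un,\ a\Big(\frac{2\gamma}n+\frac{4s_K^2}{n^2}\Big)\Big\}.$$

*(ii) There are a kernel with $s_K=s$ and a sample for which $a>0$ and*
$$\Delta_n\ge a\Big(\frac\gamma{4n}+\frac{s^2}{16n^2}\Big).$$

**Proof.** (i) Let $g=\sum_{l=1}^Np_lf_l$ be a convex combination of elements $f_l$ of $\|g^o\|_{G_K}(G_K\cup-G_K)$. Define $U:\mathbb R^N\to\mathcal H_K(\Omega)$ by $Uz=\sum_lz_l\sqrt{p_l}\,(f_l-g)$, and let $b=(\sqrt{p_l})_l$. Then $Ub=0$ and, with adjoints taken in $\langle\cdot,\cdot\rangle_K$,
$$\operatorname{tr}U^*U\le a_g:=(s_K\|g^o\|_{G_K})^2-\|g\|_K^2.$$

The operator $Cf=\frac1m\sum_if(x_i)K_{x_i}$ has the same nonzero eigenvalues as $T$. So it is bounded above by $\mu_{k+1}\mathcal I$ plus a positive operator of rank at most $k$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $B_0=U^*(C+\gamma\mathcal I)U$. Weyl's inequalities give $\sum_{j>k}\sigma_j\le(\gamma+\mu_{k+1})a_g$. By Proposition 4.1 (i),
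$$\rho_n(\sigma)\le\frac{(\gamma+\mu_{k+1})a_g}{n-k}.$$

For $L>0$, apply Theorem 4.2 in $(\mathcal H_K(\Omega),\|\cdot\|_*)\oplus\mathbb R$ to $h_l=\sqrt{p_l}\,(f_l-g,L)$ and $h=\sum_lb_lh_l=(0,L)$. The Gram matrix is $B_0+L^2bb^T$. It has the unit eigenvector $b$, and its remaining nonzero eigenvalues are those of $B_0$. So there is a vector $w$ with at most $n$ nonzero entries such that
$$\Big\|\sum_lw_l(f_l-g)\Big\|_*^2+L^2\Big(1-\sum_lw_l\Big)^2\le\rho_n(\sigma).$$
It follows that $\|\sum_lw_lf_l-g\|_*\le\sqrt{\rho_n(\sigma)}\,(1+\|g\|_*/L)$. Let $L\to\infty$, and then let $g\to g^o$, as the definition of $G_K$-variation permits. This proves the first inequality.

For the second, take $k=0$ and $k=\lfloor n/2\rfloor$, and use $\mu_{k+1}\le s_K^2/(k+1)$.

(ii) Use (5.3) with $t=s^2/2$ and $k=2n$, so that $\lambda=s^2/(4n)$. Here $\|g^o\|_{G_K}\le\|c\|_1=1/(t+\gamma)$ and $\|g^o\|_K^2=t/(t+\gamma)^2$. Hence $a\le t/(t+\gamma)^2$. The number $r=r_{n,2n}(s^2/2)=\frac{n+1}n\lambda(\lambda+\gamma)$ is at most $t(t+\gamma)$. The computation in Theorem 5.1 (v) gives
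$$\Delta_n=\frac{t\,r}{(t+\gamma)\big(r+t(t+\gamma)\big)}\ge\frac r{2(t+\gamma)^2}\ge\frac{a\,\lambda(\lambda+\gamma)}{s^2},$$
as required. Since $\Delta_n>0$, part (i) shows that $a>0$. □

The kernels (5.3) allow no centers outside the sample. The Gaussian kernel allows centers anywhere in $\mathbb R^d$, so one might expect a smaller worst case. Corollary 5.2 (ii) gives for it
$$\Delta_n\le\frac{Y^2}{1+\gamma(n+1)},\tag{5.6}$$
which improves the bound $3(1+\gamma)\max_iy_i^2/(\gamma^2n)$ stated in [14, Corollary 5.5]. The next theorem shows that (5.6) is asymptotically optimal within a factor of four in every dimension, and within a factor tending to one as $d\to\infty$. The same holds for the resulting bound on the $K$-distance from $g^o$.

**Theorem 5.5.** *Let $K(x,x')=\exp(-\|x-x'\|^2)$ on $\mathbb R^d$, and let $c_d=\max\{\frac14,(1-0.99^d)^2\}$. For each $n$ there is a sample of size $n^2$, with all outputs equal to $1$, such that whenever $\gamma=\gamma_n$ satisfies $n\gamma_n\to\infty$,*
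$$\liminf_{n\to\infty}\gamma_nn\,\Delta_n\ \ge\ \liminf_{n\to\infty}\gamma_n^2n\,\|g^o-\operatorname{span}_nG_K\|_K^2\ \ge\ c_d.$$

The proof is given in the Appendix.

## 6 Discussion

Theorem 5.1 and Corollary 5.2 settle the worst-case form of the problem studied in [14]. For given $s$, $\gamma$, $n$ and a bound on the sample size, the upper and lower estimates coincide for both the absolute and the relative error.

The proof also provides a selection rule. Draw an $n$-element set $S$ of sample points with probability proportional to $\det\big((T^2+\gamma T)_S\big)$, and minimize $\mathcal E_{\gamma,K}$ over the span of the corresponding kernel functions. (If $\operatorname{rank}T\le n$, take a spanning subset instead.) By (4.4), the expected excess error is at most $\beta_n$. This distribution can be sampled in polynomial time [9], and it does not involve $y$. So neither adapting the centers to the outputs nor moving them off the sample improves the worst-case guarantee. The rule uses the whole Gram matrix, so it reduces the size of the model but not necessarily the cost of training.

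For a particular kernel the error may be much smaller than the worst case. The sum of the terms (5.2), which retains the whole spectrum, is then a better bound. We do not claim that the uniform estimate in Theorem 5.1 (iv) is sharp, and we have not determined the exact asymptotic constant for the Gaussian kernel in a fixed dimension.

## 7 Appendix

We prove Theorem 5.5. The rank inequality in Step 2 is the mechanism behind Vybíral's variant of the Schur product theorem [18], which was used for lower bounds on quadrature errors in [13]. We apply it only to a high-frequency part of the kernel. For equal weights, related high-dimensional bounds on Gaussian energy were proved by Cohn and de Courcy-Ireland [6].

**Step 1: notation.** Let $p$ be the standard normal density on $\mathbb R^d$, and let $\kappa=p*p$. Then
$$K(x,x')=\int e^{i\omega\cdot(x-x')}\kappa(\omega)\,d\omega,\qquad\kappa(0)=(4\pi)^{-d/2}.$$
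Fix $r\ge0$. Let $p_r$ equal $p$ where $\|\omega\|^2>r$ and zero elsewhere, and put
$$q=\int p_r,\qquad\eta=\frac{\int p_r^2}{\int p^2},\qquad\alpha=\frac{q^2}{\sqrt\eta+\eta},\qquad F=\frac{p_r*p_r}{\kappa}.$$
The function $F$ is continuous and even, $0\le F\le1$, and $F(0)=\eta$.

Let $\chi\in L_2(\mathbb R^d)$ be the real even function whose unitary Fourier transform is $\sqrt{p_r}$. Its translates $\chi_z=\chi(\cdot-z)$ satisfy
$$\langle\chi_z,\chi_{z'}\rangle_{L_2}^2=\int e^{i\omega\cdot(z-z')}F(\omega)\kappa(\omega)\,d\omega.\tag{7.1}$$
The function $D(\omega)=\int e^{i\omega\cdot x}\chi(x)^2dx$ is real, even, bounded and continuous, with $D(0)=q$.

Put $b=\alpha/n$. Let $P_n$ be the uniform distribution on the cube centered at the origin with volume $\pi^{d/2}/b$, and let $\hat P_n$ be its characteristic function. The function $k_n=\int K_z\,dP_n(z)$ belongs to $\mathcal H_K(\mathbb R^d)$ and satisfies $0\le k_n\le b$.

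Norms and inner products without a subscript refer to $L_2(\kappa\,d\omega)$. Let $h_0=\hat P_n/\sqrt b$. Plancherel's theorem gives $\kappa(0)\int h_0^2\,d\omega=1$. Rescaling $\omega$ by the side of the cube and using dominated convergence, we get $\int Jh_0^2\kappa\to J(0)$ as $n\to\infty$ for every bounded continuous $J$. In particular,
$$\|h_0\|\to1,\qquad\|(F-\eta)h_0\|\to0,\qquad\|(D-q)h_0\|\to0.\tag{7.2}$$

**Step 2: the distance from $k_n$ to $\operatorname{span}_nG_K$.** For $f=\sum_{j=1}^nw_jK_{z_j}$, put $h(\omega)=b^{-1/2}\sum_jw_je^{i\omega\cdot z_j}$. Then
$$n\|f-k_n\|_K^2=\alpha\|h-h_0\|^2.$$
In bounding the infimum from below, we may assume $\|h\|\le2\|h_0\|$, since otherwise $f=0$ is closer to $k_n$. All terms $o(1)$ below are uniform over such $f$. All inner products are real, because $h(-\omega)=\overline{h(\omega)}$ and $h_0$ is real and even. Write $\zeta=\langle h,h_0\rangle$.

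The operator $W=\sum_jw_j\,\chi_{z_j}\otimes\chi_{z_j}$ on $L_2(\mathbb R^d)$ has rank at most $n$. By (7.1), its Hilbert–Schmidt norm satisfies $\|W\|_{HS}^2=b\int F|h|^2\kappa$. Let $M$ be the operator of multiplication by $k_n/b$, which has norm at most one. Since $k_n(x)=\int e^{i\omega\cdot x}\hat P_n\,\kappa\,d\omega$,
$$\operatorname{tr}(MW)=\frac1b\sum_jw_j\int k_n(z_j+x)\chi(x)^2dx=\langle h,Dh_0\rangle=q\zeta+o(1).$$
The trace norm of $W$ is at most $\sqrt n\,\|W\|_{HS}$, so $|\operatorname{tr}(MW)|^2\le\alpha\int F|h|^2\kappa$. Therefore
$$\int F|h|^2\kappa\ge(\sqrt\eta+\eta)\zeta^2-o(1).$$
Expanding the inequality $\int(1-F)|h-\zeta h_0|^2\kappa\ge0$ and using (7.2), we also obtain
$$\int(1-F)|h|^2\kappa\ge(1-\eta)\zeta^2-o(1).$$
Adding the two estimates gives
$$\|h-h_0\|^2\ge(1+\sqrt\eta)\zeta^2-2\zeta+1-o(1)\ge\frac{\sqrt\eta}{1+\sqrt\eta}-o(1).$$
Multiplication by $\alpha$ yields
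$$\liminf_{n\to\infty}n\,\|k_n-\operatorname{span}_nG_K\|_K^2\ge\frac{q^2}{(1+\sqrt\eta)^2}.\tag{7.3}$$

**Step 3: the choice of $r$.** If $Z$ has the chi-square distribution with $d$ degrees of freedom, then $q=\Pr(Z>r)$ and $\eta=\Pr(Z>2r)$. For $r=0$, the right-hand side of (7.3) is $1/4$.

The Chernoff bound $(\theta e^{1-\theta})^{d/2}$ holds for $\Pr(Z\le\theta d)$ when $0<\theta<1$, and for $\Pr(Z\ge\theta d)$ when $\theta>1$ (cf. [8]). For $r=d\ln2$, it shows that both $1-q$ and $\eta$ are at most $\epsilon=(\frac e2\ln2)^{d/2}$, and $\sqrt\epsilon\le0.99^d$. The right-hand side of (7.3) is then at least
$$\frac{(1-\epsilon)^2}{(1+\sqrt\epsilon)^2}=(1-\sqrt\epsilon)^2.$$
So one of the two choices of $r$ gives at least $c_d$.

**Step 4: the sample.** Draw $m=n^2$ independent points from $P_n$, and put $\bar k_n=\frac1m\sum_iK_{x_i}$. The expectation of $\|\bar k_n-k_n\|_K^2$ is at most $1/m$. Fix a realization with $\|\bar k_n-k_n\|_K\le1/n$, and let all $y_i=1$.

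The matrix $T$ has nonnegative entries. Its row sums are the values $\bar k_n(x_i)$, which are at most $b+1/n$ by (2.1). Hence $\mu_1\le(\alpha+1)/n$. By Theorem 3.1, the function $\bar k_n-\gamma g^o$ has the coefficient vector $\frac1mT(T+\gamma\mathcal I)^{-1}y$. Thus
$$\|\bar k_n-\gamma g^o\|_K^2=\frac1m\,y^TT^3(T+\gamma\mathcal I)^{-2}y\le\frac{(\alpha+1)^3}{n^3\gamma^2}=o(1/n),$$
because $n\gamma\to\infty$. Consequently $\|\gamma g^o-k_n\|_K=o(n^{-1/2})$.

The set $\operatorname{span}_nG_K$ is invariant under multiplication by nonzero scalars, so (7.3) gives the second inequality of Theorem 5.5. The first follows from (3.2). □
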